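\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[section]

\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Consistency of the $k$-Nearest Neighbor Regressor under Complex Survey Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hasler (2026) obtained the $L^2$-consistency of the survey-weighted $k$-nearest neighbor regressor, with a rate of convergence, under eleven conditions. We give a short, self-contained proof that uses six of them. The sample neighborhood is exchanged for a set of units that is fixed under the design, at a cost governed by a single count. What remains is a design variance, Doob's inequality, and a bound on nearest neighbor distances for independent data. Consistency holds at every point of the support. The rate holds on average and at almost every point, and the exceptional null set cannot be removed under the six conditions.
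\end{abstract}

\section{Introduction}

The $k$-nearest neighbor ($k$-NN) regressor estimates a conditional mean at a point by an average over the $k$ closest observations. The method goes back to \citet{FH}. For independent and identically distributed (i.i.d.) data, its consistency is due to \citet{Stone}, and \citet{BD} give a full account of the theory.

Survey data require separate arguments, because units are drawn with unequal probabilities and not independently. Nearest neighbor imputation in surveys is studied by \citet{CS} and \citet{YK}, and design-unbiased prediction with $k$-NN by \citet{Zhang}. \citet{GHL} bound nearest neighbor distances under another kind of dependence, strong mixing. The result that concerns us is Proposition~1 of \citet{Hasler}. It states that the survey-weighted $k$-NN regressor is consistent, with mean squared error $O(1/k+k/n)$ for one covariate and $O\{1/k+(k/n)^{2/d}\}$ for $d\ge2$ covariates.

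The difficulty is that the neighborhood depends on the sample, so the usual design variance formula does not apply to it. Hasler's proof, the only one we know, follows \citet{TE}. It introduces a hypothetical population estimator on the sample neighborhood and conditions on the partition that the sample induces on the covariate space. It then applies a rate theorem for i.i.d.\ regression \citep[Theorem~14.5]{BD} to the hypothetical estimator and expands the remaining error in conditional inclusion probabilities. These steps need assumptions on the local sampling fractions and on the effect of the conditioning.

We instead replace the sample neighborhood by the closest population units whose inclusion probabilities add up to about $k$. The two sets are nested, so one count controls the error of the exchange. For i.i.d.\ data, the analogous comparison with a ball of probability $k/n$ is classical; see \citet{DGKL} and \citet[Chapter~11]{DGL}. Our contribution is to carry it out with cumulated inclusion probabilities. This removes the conditioning on the partition, the appeal to the i.i.d.\ regression theorem, and five of the eleven conditions.

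Sections~\ref{sec:notation} to~\ref{sec:conditions} set out the framework, the estimator, and the conditions. Section~\ref{sec:main} contains the result, its proof, and an exact comparison with Hasler's statement. Section~\ref{sec:closing} notes two extensions. The Appendix proves the distance bounds that we use and examines the conditions that we drop.

\section{Context and Notation}\label{sec:notation}

We keep the framework of \citet{Hasler}, which is based on \citet{IF}. A sample $S$ of size $n$ is drawn from the population $U=\{1,\dots,N\}$. The sizes $N$ and $n$ and the number of neighbors $k=k_n\le n$ depend on an index $v$, which we suppress. Limits are taken as $v\to\infty$, and $n\to\infty$.

Under the superpopulation model $\xi$, the pairs $(\Xb_i,Y_i)$, $i\in U$, are i.i.d.\ copies of $(\Xb,Y)\in\mathbb R^d\times\mathbb R$. The regression function is $m(\xb)=\E_\xi(Y\mid\Xb=\xb)$. We write $\E_p$ for the expectation under the design, with all population values held fixed, including any design variables. Let $I_i$ be the indicator of $i\in S$, and put
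\[
\pi_i=\E_p(I_i),\qquad \pi_{ij}=\E_p(I_iI_j),\qquad
\Delta=\max_{i\ne j}\left|\frac{\pi_{ij}}{\pi_i\pi_j}-1\right|.
\]
These quantities may depend on the population values in any way. Note that $\sum_{i\in U}\pi_i=n$.

The law $\mu$ of $\Xb$ has bounded support $\supp(\Xb)$, of diameter at most $D$, where $D>0$. Let $B(\xb,r)$ be the \emph{open} Euclidean ball with center $\xb$ and radius $r$. We call $\xb\in\supp(\Xb)$ \emph{regular} if there is $c>0$ such that
\begin{equation}\label{eq:regular}
\mu\{B(\xb,r)\}\ge c\,r^d\qquad\text{for all }0<r\le D.
\end{equation}
Whatever $\mu$ is, $\mu$-almost every point is regular (Proposition~\ref{prop:distance}). If the support is a convex body on which $\Xb$ has a density bounded away from zero, all its points are regular.

\section{$k$-Nearest Neighbors Estimator}\label{sec:estimator}

Fix $\xb\in\supp(\Xb)$. Relabel the population units by increasing distance from $\xb$, breaking ties by the original labels. This relabeling depends only on the covariates. Let $T$ be the position of the $k$th sampled unit, so that $\sum_{i\le T}I_i=k$. The sample $k$-NN estimator and its mean squared error are
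\[
\widehat m_n(\xb)=\frac{\sum_{i\le T}I_iY_i/\pi_i}{\sum_{i\le T}I_i/\pi_i},
\qquad
\MSE(\xb)=\E_\xi\E_p\bigl[\{\widehat m_n(\xb)-m(\xb)\}^2\bigr].
\]
The estimator is \emph{$L^2$-consistent} at $\xb$ if $\MSE(\xb)\to0$.

The index $T$ is where the partial sums of the $I_i$ reach $k$. The idea of the proof is to stop instead where the partial sums of the $\pi_i$ reach $k$.

\section{Conditions}\label{sec:conditions}

We use the following conditions, numbered as in \citet{Hasler}. All constants are nonrandom and do not depend on $v$, and the inequalities hold almost surely.
\begin{itemize}
\item[(C1)] $|Y_i|\le M$ for all $i\in U$.
\item[(C2)] $m$ is $L$-Lipschitz on $\supp(\Xb)$.
\item[(C7)] $\pi_i\ge\lambda>0$ for all $i\in U$.
\item[(C8)] $\Delta=O(1/n)$.
\item[(C10)] $k\to\infty$.
\item[(C11)] $k/n\to0$.
\end{itemize}
The design conditions (C7) and (C8) hold, for example, under simple random sampling without replacement with $n/N\ge\lambda$. From (C8) we need only $\E_\xi(\Delta)=O(1/k)$. Conditions (C1) and (C2) give $|m|\le M$ on the whole support.

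Hasler also assumes a bounded residual variance (C3), a non-informative design (C6), and the following.
\begin{itemize}
\item[(C4)] For every $\xb\in\supp(\Xb)$, the smallest closed ball centered at $\xb$ that contains $k$ sampled units contains at most $CNk/n$ population units.
\item[(C5)] $n/N\to f\in(0,1)$.
\item[(C9)] $|\E_p(I_iI_j\mid Q_n)-\pi_{ij}|\le M_r/n$ for all $i,j\in U$. Here $Q_n$ is the partition of $\supp(\Xb)$ into cells of points having the same $k$ nearest sampled units.
\end{itemize}
None of these five enters the proof of Proposition~\ref{prop:main}.

Hasler's estimator averages over all sampled units in the closed ball of (C4). It equals ours when there are no ties, and ties have probability zero under (C4) and (C11). Indeed, these two conditions imply that
\begin{equation}\label{eq:spheres}
\text{every sphere of radius $r\ge0$ centered in $\supp(\Xb)$ is $\mu$-null.}
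\end{equation}
Otherwise all $N$ units would lie on one such sphere with positive probability, and (C4) would give $1\le Ck/n$ for every $v$.

\section{Consistency and Rate of Convergence}\label{sec:main}

\begin{proposition}\label{prop:main}
Assume (C1), (C2), (C7), (C8), (C10), and (C11), and let
\[
\gamma_n=\frac1k+\frac kn\quad\text{if }d=1,
\qquad
\gamma_n=\frac1k+\Bigl(\frac kn\Bigr)^{2/d}\quad\text{if }d\ge2.
\]
Then
\begin{itemize}
\item[(i)] $\MSE(\xb)\to0$ at every $\xb\in\supp(\Xb)$;
\item[(ii)] $\MSE(\xb)=O(\gamma_n)$ at every regular $\xb$, hence at $\mu$-almost every $\xb$;
\item[(iii)] $\int\MSE(\xb)\,\mu(d\xb)=O(\gamma_n)$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\xb\in\supp(\Xb)$ and label the units as in Section~\ref{sec:estimator}. Let $t\le N$ be the largest index with $\sum_{i\le t}\pi_i\le k$. It does not depend on the sample. Since $\lambda\le\pi_i\le1$ and $\sum_{i\in U}\pi_i\ge k$,
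\[
k-1<\sum_{i\le t}\pi_i\le k,
\qquad
t\le K:=\min\{N,\lfloor k/\lambda\rfloor\}.
\]
Put $a_i=\{Y_i-m(\xb)\}/\pi_i$, so that $|a_i|\le b:=2M/\lambda$.

The denominator of $\widehat m_n(\xb)$ is at least $k$. The sets $\{1,\dots,T\}$ and $\{1,\dots,t\}$ are nested, so they differ by exactly $|k-\sum_{i\le t}I_i|$ sampled units. Therefore
\begin{equation}\label{eq:exchange}
k\,|\widehat m_n(\xb)-m(\xb)|
\le\Bigl|\sum_{i\le T}I_ia_i\Bigr|
\le\Bigl|\sum_{i\le t}I_ia_i\Bigr|+b\,\Bigl|k-\sum_{i\le t}I_i\Bigr|.
\end{equation}
Let $\eps_i=Y_i-m(\Xb_i)$, and let $R(\xb)$ be the distance from $\xb$ to its $K$th nearest population unit. By (C2), $|\pi_ia_i-\eps_i|\le LR(\xb)$ for $i\le K$. Writing $I_i=(I_i-\pi_i)+\pi_i$ on the right of \eqref{eq:exchange} gives
\begin{equation}\label{eq:five}
\begin{split}
k\,|\widehat m_n(\xb)-m(\xb)|\le{}& b
+\Bigl|\sum_{i\le t}(I_i-\pi_i)\,b\Bigr|
+\Bigl|\sum_{i\le t}(I_i-\pi_i)\,a_i\Bigr|\\
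&+\max_{s\le K}\Bigl|\sum_{i\le s}\eps_i\Bigr|+KLR(\xb).
\end{split}
\end{equation}

In the second and third terms, the range of summation and the coefficients are fixed under the design. The square of each thus has design expectation at most
\begin{equation}\label{eq:variance}
b^2\sum_{i,j\le t}|\pi_{ij}-\pi_i\pi_j|
\le b^2\Bigl\{\sum_{i\le t}\pi_i+\Delta\Bigl(\sum_{i\le t}\pi_i\Bigr)^2\Bigr\}
\le b^2(k+k^2\Delta).
\end{equation}
Given the covariates, the labeling is fixed and the $\eps_i$ are independent and centered, with variances at most $M^2$. By Doob's $L^2$ maximal inequality,
\[
\E_\xi\Bigl\{\max_{s\le K}\Bigl(\sum_{i\le s}\eps_i\Bigr)^2\Bigr\}
\le4\,\E_\xi\Bigl\{\Bigl(\sum_{i\le K}\eps_i\Bigr)^2\Bigr\}
\le4KM^2\le b^2k.
\]
So each of the first four terms in \eqref{eq:five} has second moment at most $b^2\{k+k^2\E_\xi(\Delta)\}$. The square of a sum of five terms is at most five times the sum of their squares, and $K\le k/\lambda$. Hence
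\begin{equation}\label{eq:bound}
\MSE(\xb)\le\frac{80M^2}{\lambda^2}\Bigl\{\frac1k+\E_\xi(\Delta)\Bigr\}
+\frac{5L^2}{\lambda^2}\,\E_\xi\{R(\xb)^2\}.
\end{equation}

The first term does not depend on $\xb$ and is $O(1/k)$ by (C8). The second involves only the i.i.d.\ covariates. Since $K/N\le k/(\lambda n)$, Proposition~\ref{prop:distance} in the Appendix shows that it tends to zero, which proves (i). The same proposition gives $\E_\xi\{R(\xb)^d\}=O(k/n)$, both at each regular point and after integration against $\mu$. Parts (ii) and (iii) follow from $R(\xb)^2\le DR(\xb)$ if $d=1$, and from Jensen's inequality for $u\mapsto u^{2/d}$ if $d\ge2$.
\end{proof}

Balancing the two terms of $\gamma_n$ gives the rates in Hasler's corollary.

\begin{corollary}
Assume (C1), (C2), (C7), and (C8). The bounds in (ii) and (iii) are $O(n^{-1/2})$ if $d=1$ and $k\asymp n^{1/2}$, and $O(n^{-2/(d+2)})$ if $d\ge2$ and $k\asymp n^{2/(d+2)}$.
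\end{corollary}

We now compare Proposition~\ref{prop:main} with Proposition~1 of \citet{Hasler}. Our hypotheses are a subset of (C1)--(C11), and (i) is the consistency statement made there. The rate is written there without a quantifier on $\xb$. It is derived from Theorem~14.5 of \citet{BD}, which bounds the error at an independent random point with law $\mu$. That is the form in (iii), and (ii) gives the same rate at fixed points.

The null set in (ii) is unavoidable. Take $d=1$, $\Prob_\xi(X\le r)=r^8$ on $[0,1]$, $Y=X$, and $k=\lfloor n^{1/2}\rfloor$. For any design, $\widehat m_n(0)\ge\min_{i\in U}X_i$, and this minimum exceeds $(2N)^{-1/8}$ with probability at least $1/2$. Thus $\MSE(0)\ge(2N)^{-1/4}/2$, whereas $\gamma_n=O(N^{-1/2})$ under (C7).

If all eleven conditions are imposed, the rate does follow at every point, but only because these conditions, taken literally, are incompatible (Proposition~\ref{prop:incompatible}). Hasler's statement therefore holds on that reading too. Proposition~\ref{prop:main} makes no use of the incompatibility, and its hypotheses are met by ordinary designs.

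\section{Closing Remarks}\label{sec:closing}

The dependence between the sampling indicators enters the proof only through \eqref{eq:variance}. The left side of \eqref{eq:variance} is at most $b^2K\Gamma$, where $\Gamma=\max_i\sum_{j\in U}|\pi_{ij}-\pi_i\pi_j|$. So (C8) can be replaced by a constant bound on $\Gamma$. Under stratified simple random sampling, the off-diagonal covariances in row $i$ are nonpositive and sum to $-\pi_i(1-\pi_i)$, so $\Gamma\le1/2$ however many strata there are. Likewise, $\Gamma\le g/2$ for a simple random sample of clusters of at most $g$ units each. Subject to (C7), the result thus extends to highly stratified designs and to clusters of bounded size, which \citet{Hasler} excludes.

Designs of random size, such as Poisson sampling, are also covered, with $n=\sum_{i\in U}\pi_i$. When $|S|<k$, let the estimator be the weighted mean of the whole sample, or $0$ if $S$ is empty. Then $k|\widehat m_n(\xb)-m(\xb)|\le|\sum_{i\in U}I_ia_i|+b(k-|S|)$. This is again at most the right side of \eqref{eq:exchange}, and the rest of the proof is unchanged.

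\appendix
\section*{Appendix: Propositions~\ref{prop:distance} and~\ref{prop:incompatible}}

The units now carry their original labels. The facts in Proposition~\ref{prop:distance} are known, and we prove them for completeness. See \citet[Chapter~2]{BD} for nearest neighbor distances, \citet{Devroye} for regularity almost everywhere, and \citet{LLC} for the packing argument.

\begin{proposition}\label{prop:distance}
Let $1\le K\le N$, and let $R(\xb)$ be the distance from $\xb$ to the $K$th nearest of $\Xb_1,\dots,\Xb_N$.
\begin{itemize}
\item[(a)] If $K/N\to0$, then $\E_\xi\{R(\xb)^2\}\to0$ for every $\xb\in\supp(\Xb)$.
\item[(b)] If $\xb\in\supp(\Xb)$ satisfies \eqref{eq:regular}, then $\E_\xi\{R(\xb)^d\}\le K/(cN)$.
\item[(c)] $\int\E_\xi\{R(\xb)^d\}\,\mu(d\xb)\le(3D)^dK/N$.
\item[(d)] $\mu$-almost every point is regular.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Xb_0$ be one more independent draw from $\mu$. Note that $R(\xb)\le D$ on the support.

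(a) and (b). Rank $\Xb_0,\dots,\Xb_N$ by distance from $\xb$, breaking ties at random. The rank of $\Xb_0$ is uniform, and it is at most $K$ when $\|\Xb_0-\xb\|<R(\xb)$. Hence
\[
\E_\xi\bigl[\mu\{B(\xb,R(\xb))\}\bigr]\le K/(N+1).
\]
With \eqref{eq:regular}, this gives (b). It also gives $\mu\{B(\xb,r)\}\,\Prob_\xi\{R(\xb)\ge r\}\le K/N$ for every $r>0$. Since $\mu\{B(\xb,r)\}>0$, the bounded variable $R(\xb)$ tends to zero in probability, and (a) follows.

(c) For $0\le j\le N$, let $R_j$ be the distance from $\Xb_j$ to the $K$th nearest of the other $N$ points. No point lies in $K+1$ of the balls $B(\Xb_j,R_j/2)$. Otherwise, if $j$ indexes the largest of those balls, the other $K$ centers would be at distance less than $R_j$ from $\Xb_j$. All the balls lie in $B(\Xb_0,3D/2)$, so comparing volumes gives $\sum_{j=0}^NR_j^d\le K(3D)^d$. Each $R_j$ has the law of $R(\Xb_0)$, and (c) follows by taking expectations.

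(d) Let $A$ be the set of irregular points of the support, and let $c>0$. Each $\xb\in A$ has a radius $r_\xb\in(0,D]$ with $\mu\{B(\xb,r_\xb)\}<c\,r_\xb^d$. By Vitali's covering lemma, there are countably many $\xb\in A$ such that the balls $B(\xb,r_\xb/5)$ are disjoint and the balls $B(\xb,r_\xb)$ cover $A$. The disjoint balls lie in one ball of radius $6D/5$, so $\mu(A)\le c\sum r_\xb^d\le c\,(6D)^d$. Let $c\to0$.
\end{proof}

The last proposition serves only for the comparison at the end of Section~\ref{sec:main}. The reason behind it is that $Q_n$ can reveal which units were sampled.

\begin{proposition}\label{prop:incompatible}
Conditions (C4), (C5), (C7), (C9), and (C11) cannot all hold.
\end{proposition}

\begin{proof}
Suppose they do, and fix $\zb\in\supp(\Xb)$. By \eqref{eq:spheres}, we can choose points $\zb_1,\zb_2,\dots$ of the support one at a time, avoiding finitely many null spheres at each step, so that
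\[
0<\|\zb_{j+1}-\zb\|\le\tfrac14\|\zb_j-\zb\|
\quad\text{and}\quad
\|\zb_j-\zb_\ell\|-\|\zb_j-\zb_{\ell'}\|\ne0\quad(j<\ell<\ell').
\]
By Ramsey's theorem, every two-coloring of the triples of positive integers has an infinite monochromatic set. Passing to a subsequence, we may thus assume that the difference above always has the same sign. Also, for $h<j<\ell$,
\[
0<\|\zb_j-\zb_\ell\|<2\|\zb_j-\zb\|<\|\zb_j-\zb_h\|.
\]
So, seen from $\zb_j$, the nearest point is $\zb_j$ itself. Next come the later points, in an order that does not depend on $j$, and then the earlier points.

Take $v$ so large that $M_r/n<\lambda$. With positive probability, each $\Xb_i$ is so close to $\zb_{2i}$ that these comparisons, seen from $\zb_1,\dots,\zb_{2N+1}$, still hold with $\Xb_i$ in place of $\zb_{2i}$. Fix such a population and a unit $i<N-CNk/n$. The ball of (C4) centered at $\zb_{2i+1}$ contains fewer than $N-i$ units, so all its units have labels greater than $i$. If $I_i=0$, then $\zb_{2i}$ has the same $k$ nearest sampled units as $\zb_{2i+1}$. If $I_i=1$, it does not, because unit $i$ is one of them. Hence $Q_n$ determines $I_i$, and (C9) with $j=i$ gives
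\[
I_i=\E_p(I_i\mid Q_n)\ge\pi_i-M_r/n>0.
\]
Every such unit is therefore sampled, and $n\ge N-CNk/n-1$. By (C11), $n/N\to1$, which contradicts (C5).
\end{proof}

\end{document}
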